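# A Short Proof of Bounded Regret in Non-Cooperative Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Non-Cooperative Configurable Markov Decision Process, a configurator repeatedly picks one of $M$ transition models and watches a selfish agent respond. Ramponi, Metelli, Concetti, and Restelli bounded the expected regret of their algorithm AfOCL by $\mathcal O(MH^3S^2\rho)$, uniformly in the number of episodes. Here $S$ is the number of states, $H$ is the horizon, and $\rho\ge1$ accounts for the agent's randomization. We give a short, self-contained proof of this theorem, in which the error caused by an unexplored state is charged to the one episode that discovers it. The argument covers stochastic agents and gives the stronger bound $\frac12MSH^2$ for the same algorithm. We also recover the logarithmic part of the guarantee and the companion theorem for reward feedback.

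## 1 Introduction

A Configurable Markov Decision Process [8] is a Reinforcement Learning problem in which the dynamics can be chosen. In the non-cooperative version of Ramponi et al. [10], the choice belongs to a *configurator* whose reward differs from the agent's. A city that sets up a road network for selfish drivers is an example: it knows what each turn leads to, but it must find out which turns the drivers take. The main result of [10] is that the configurator can learn this at a total cost that stays bounded forever.

Their algorithm records the first action it sees in each state, at each step, and is optimistic elsewhere. Against a deterministic agent, it is clear why this works: if the optimistic plan is likely to reach an unexplored state, so is the agent. A stochastic agent, however, may rarely repeat the recorded actions, and an error may then survive for a very long time. The analysis of [10] pays for this with a mismatch coefficient $\rho$ and estimates how long it takes to explore all the relevant states. Is it necessary to estimate these waiting times at all?

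**Contributions** We show that it is not. Suppose the agent reaches a state with probability $d$. An error located there is removed at rate $d$ per episode. Its weight in the optimistic plan is dominated by a random variable whose mean is also $d$. The two factors cancel in one line, Equation (P.3).

This gives a proof of the main theorem of [10] (Theorem 5.1 there) from two short lemmas, with a bound smaller by a factor of order $HS\rho$ (Section 4.1). The same lemmas serve for reward feedback (Theorem 5.2 there; Section 4.2). Complete proofs are in Appendix A. They rely only on finite-horizon dynamic programming and Hoeffding's inequality.

## 2 Preliminaries

A *Non-Cooperative Configurable MDP* [10] consists of finite state and action spaces $\mathcal S,\mathcal A$, with $S=|\mathcal S|$, transition models $p_1,\dots,p_M$, an initial distribution $\mu$, a horizon $H$, and rewards $r_c,r_o:\mathcal S\to[0,1]$ for the configurator and the agent.

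We call $x=(s,h)\in\mathcal S\times[H]$ a *pair*. A policy $\pi$ assigns an action distribution $\pi(\cdot|x)$ to every pair with $h<H$. Let $d_i^\pi(s,h)$ be the probability that $s_h=s$ when $\pi$ is run in $p_i$. The two expected returns are

$$V_c^{\pi,i}=\sum_{s,h}d_i^\pi(s,h)\,r_c(s),\qquad V_o^{\pi,i}=\sum_{s,h}d_i^\pi(s,h)\,r_o(s).$$

A maximizer of $V_o^{\pi,i}$ is a *best response* to $p_i$. Let $Q^i$ be the optimal Q-function for $r_o$ in $p_i$, and let $g_i(x,a)=\max_{a'}Q^i(x,a')-Q^i(x,a)$. An action is *greedy* at $x$ if $g_i(x,a)=0$. Telescoping the Bellman equation [9] along a trajectory gives

$$\max_{\pi'}V_o^{\pi',i}-V_o^{\pi,i}=\mathbb E_{\pi,p_i}\Big[\sum_{h<H}g_i\big((s_h,h),a_h\big)\Big].\tag{1}$$

Thus the best responses are exactly the policies that almost surely play only greedy actions.

We use Hoeffding's inequality [4] in the following form. The average of $n$ independent variables in $[0,b]$ deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/b^2}$.

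## 3 Problem Formulation

The agent answers $p_i$ with a fixed, possibly stochastic, best response $\pi_i$. As in [10], ties follow the *Strong Stackelberg Equilibrium* (SSE) rule: among all best responses, $\pi_i$ maximizes $V_c^{\pi,i}$. We write

$$d_i=d_i^{\pi_i},\qquad V^i=V_c^{\pi_i,i},\qquad V^*=V^{i^*}=\max_iV^i,\qquad \Delta_i=V^*-V^i,\qquad \Delta=\max_i\Delta_i\le H.$$

The configurator knows everything except $r_o$ and the policies $\pi_i$. In episode $k$ it picks an index $I_k$, and $\mathrm{Regret}(K)=\sum_{k\le K}\Delta_{I_k}$.

**Agent's Feedback** With *action feedback*, the configurator sees the states and actions of a fresh trajectory of $\pi_{I_k}$ in $p_{I_k}$. With *reward feedback*, each visit to a state $s$ also reveals a fresh sample in $[0,1]$ with mean $r_o(s)$. Let $\mathcal F_k$ be generated by the observations and choices made before episode $k$, together with $I_k$. Then

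$$\Pr(\text{episode }k\text{ visits }x\mid\mathcal F_k)=d_{I_k}(x).\tag{2}$$

## 4 Optimistic Configuration Learning

We first recall what the two algorithms of [10] have in common. A pair $x$ with $h<H$ is *recorded* for $p_i$ once an episode played with $p_i$ has visited it. At the start of episode $k$, each such pair, recorded or not, has a nonempty set $\mathcal A_k^i(x)$ of *plausible* actions. If $x$ is recorded, this set contains only the action seen at that first visit. Value iteration over the plausible actions computes

$$\widetilde V_k^i=\max\big\{V_c^{\pi,i}:\ \pi\text{ deterministic, }\pi(x)\in\mathcal A_k^i(x)\text{ for all }x\big\}.\tag{3}$$

Let $N_{i,k}$ be the number of earlier plays of $p_i$, and let $\bar V_k^i$ be the configurator's average return in them. The UCB1 index [1] is $U_k^i=\bar V_k^i+H\sqrt{2\log k/N_{i,k}}$, or $+\infty$ if $N_{i,k}=0$. Both algorithms play

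$$I_k\in\arg\max_{i\in[M]}\ \min\{\widetilde V_k^i,U_k^i\}.\tag{4}$$

They differ only at unrecorded pairs.

### 4.1 Action Feedback

The algorithm AfOCL sets $\mathcal A_k^i(x)=\mathcal A$ at every unrecorded pair.

**Regret Guarantees** The following holds for deterministic and stochastic agents alike.

**Theorem 4.1** (Regret of AfOCL). *For every $K\ge1$, AfOCL satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le\min\Bigg\{\sum_{i:\Delta_i>0}\Big(\frac{8H^2\log K}{\Delta_i}+2\Delta_i\Big),\ \ \frac12MSH^2\Bigg\}.\tag{5}$$

Theorem 5.1 of [10] states the bound

$$\mathcal O\Big(\min\Big\{H^2\sum_{i:\Delta_i>0}\frac{\log K}{\Delta_i},\ MH^3S^2\rho\Big\}\Big),\qquad \rho=\max_{i:\Delta_i>0}\mathbb E\Big[\max_x\frac{d_i^{\widehat\pi_i}(x)}{d_i(x)}\Big],$$

where $\widehat\pi_i$ plays the actions recorded after $K$ episodes and follows $\pi_i$ elsewhere. (Its logarithmic term is meant for $K\ge2$.) The ratio equals $1$ at step $h=1$, so $\rho\ge1$. Since also $\Delta_i\le H^2/\Delta_i$, Equation (5) implies both parts of that bound.

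### 4.2 Reward Feedback

Let $L_k=\log(2SHk^2)$. Let $N_k(s)$ count the visits to $s$ before episode $k$, under all configurations, and let $\widehat r_k(s)$ be the average reward seen at those visits. The algorithm RfOCL [10, Section 5.2] forms the intervals

$$\widehat r_k(s)\pm\sqrt{L_k/N_k(s)},$$

with an interval containing $[0,1]$ for an unvisited state. Let $\underline Q_k^i$ and $\overline Q_k^i$ be the optimal Q-functions in $p_i$ when the rewards are the lower and the upper endpoints. At an unrecorded pair, RfOCL sets

$$\mathcal A_k^i(x)=\big\{a:\ \overline Q_k^i(x,a)\ge\max_{a'}\underline Q_k^i(x,a')\big\}.\tag{6}$$

**Regret Guarantees** The dependence on $M$ disappears under the following condition from [10].

**Assumption 1.** *For some $\epsilon>0$, every $i\in[M]$ and $s\in\mathcal S$ satisfy $\max_hd_i(s,h)\ge\epsilon$.*

As in [10], $\Delta_Q\in(0,H]$ denotes the smallest positive value of $g_i(x,a)$ over all $i,x,a$. If there is none, we set $\Delta_Q=H$.

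**Theorem 4.2** (Regret of RfOCL). *For every $K\ge1$, RfOCL satisfies (5). Under Assumption 1, it also satisfies $\mathbb E[\mathrm{Regret}(K)]\le K_0\Delta$, where $K_0$ is the smallest positive integer $k$ such that*

$$\epsilon(k-1)\ge34H^2L_k/\Delta_Q^2.\tag{7}$$

In Theorem 5.2 of [10], the third bound is $\mathcal O(\overline K\Delta+\pi^2/3)$, where $\overline K$ is the smallest positive integer such that

$$\epsilon(\overline K-1)\ge \frac{H^2S^2L_{\overline K}}{\Delta_Q^2}+\sqrt{\tfrac{\overline K-1}{2}\log(SH\overline K^2)}.$$

This forces $\overline K\ge2$ and $L_{\overline K}>2$. Hence $k=250\overline K$ has $L_k=L_{\overline K}+2\log250\le7L_{\overline K}$ and $k-1\ge250(\overline K-1)$, so it satisfies (7). Therefore $K_0\le250\overline K$, and Theorem 4.2 implies the original statement. Moreover, $S$ enters (7) only through the logarithm.

## 5 Related Works

The model, the algorithms, and the original regret bounds are due to Ramponi et al. [10], with preliminary accounts in [3, 11]. We are not aware of a later proof, so we compare with [10].

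That proof obtains optimism by backward induction (Lemma 5.1) and unrolls an $\ell_1$ recursion between visitation distributions (Lemma B.1). It then finds a probability threshold, depending on $\Delta_i$ and on the mismatch, such that $p_i$ is discarded once all pairs above the threshold have been seen (Lemma B.2). Finally, it sums geometric tails under a union bound. The threshold is itself random and depends on the same episodes as the waiting times. Our proof needs no recursion, threshold, or waiting time, so this dependence does not arise.

Two of our ingredients already appear in [10]. One is that, under the SSE rule, committing to the observed actions preserves the configurator's return. The other is that the resulting visitation probabilities are unbiased (Lemma B.3 there, used to show $\rho\le SH$). Our Lemma A.1 derives the first from the second. For reward feedback we keep their plan, namely to wait until the confidence intervals separate the agent's Q-values.

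The remaining tools are classical. Viewing a stochastic policy as a random deterministic one is Kuhn's construction [6], and drawing randomness in advance is common in bandit analysis [7]. Bounding a value error by the probability of leaving the known states, and counting each discovery once, goes back to $E^3$ [5] and R-max [2]. The logarithmic bound is the UCB1 argument [1]. What we add is Equation (P.3), which makes the counting of discoveries work although the policy being evaluated is not the one that explores.

## 6 Conclusions

The bounded regret of optimistic configuration learning follows from one accounting fact: for each configuration, not knowing the agent's action at $(s,h)$ costs at most $H-h$ in expectation over the whole interaction. This holds however rarely the pair is visited and however the agent randomizes among its SSE responses.

**Limitations** Like the theorems of [10], ours concern an agent with a fixed response to each configuration. We do not treat agents that change their response over time, and we do not claim that the order $MSH^2$ is optimal.

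## A Missing Proofs

### A.1 Proofs of Section 4.1

We draw the agent's first actions in advance. Independently for every $i$ and every pair $x$ with $h<H$, sample $\sigma_i(x)\sim\pi_i(\cdot|x)$. The agent plays $\sigma_i(x)$ on its first visit to $x$ under $p_i$, and a fresh sample from $\pi_i(\cdot|x)$ on later visits.

Each entry is used at most once, and nothing observed earlier depends on it. The law of the observations is therefore unchanged. In particular (2) still holds, since $\mathcal F_k$ contains only what the configurator has seen and chosen. By construction, *every action recorded for $p_i$ agrees with the deterministic policy $\sigma_i$.*

**Lemma A.1.** *For every $i$ and $x$, $\mathbb E[d_i^{\sigma_i}(x)]=d_i(x)$. Almost surely, $\sigma_i$ is a best response to $p_i$ and $V_c^{\sigma_i,i}=V^i$.*

*Proof.* Under the policy $\sigma_i$, a trajectory has probability

$$\mu(s_1)\prod_{h<H}\mathbb 1\{\sigma_i(s_h,h)=a_h\}\,p_i(s_{h+1}|s_h,a_h).$$

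The indicators involve distinct pairs, so they are independent. Taking expectations gives the probability of the same trajectory under $\pi_i$, which proves the first claim.

It follows that $V_o^{\sigma_i,i}$ has mean $V_o^{\pi_i,i}$. It never exceeds this optimal value, so it equals it almost surely. Likewise, $V_c^{\sigma_i,i}$ has mean $V^i$, and by the SSE rule it is almost surely at most $V^i$. Hence it equals $V^i$ almost surely. $\square$

**Lemma A.2.** *For both algorithms and every $i$,*

$$\mathbb E\sum_{k\le K}\mathbb 1\{I_k=i\}\,(\widetilde V_k^i-V^i)^+\le\frac12SH^2.$$

*Proof.* Throughout, $x=(s,h)$ ranges over the pairs with $h<H$. Consider a run in $p_i$ that starts from $\mu$, follows the actions recorded before episode $k$, and halts at the first unrecorded pair. Let $w_k(x)$ be the probability that it halts at $x$. Then $w_k(x)$ is $\mathcal F_k$-measurable. Since the run follows $\sigma_i$,

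$$w_k(x)\le d_i^{\sigma_i}(x),\qquad\text{and}\qquad w_k(x)=0\ \text{ once $x$ is recorded}.\tag{P.1}$$

The policy $\sigma_i$ and a maximizer in (3) both follow this run until it halts. After a halt at step $h$, only $H-h$ rewards remain. As $V_c^{\sigma_i,i}=V^i$,

$$(\widetilde V_k^i-V^i)^+\le\sum_{x=(s,h)}(H-h)\,w_k(x).\tag{P.2}$$

Now fix $x$. We have

$$d_i(x)\,\mathbb E\sum_{k\le K}\mathbb 1\{I_k=i\}\,w_k(x)=\mathbb E\sum_{k\le K}\mathbb 1\{I_k=i,\ \text{episode $k$ visits }x\}\,w_k(x)\le\mathbb E\big[d_i^{\sigma_i}(x)\big]=d_i(x).\tag{P.3}$$

The first equality is (2). The inequality holds pathwise by (P.1), because only the first visit to $x$ under $p_i$ can contribute a nonzero term. The last equality is Lemma A.1.

If $d_i(x)>0$, dividing gives $\mathbb E\sum_k\mathbb 1\{I_k=i\}w_k(x)\le1$. If $d_i(x)=0$, this sum is zero by (P.1) and Lemma A.1. Inserting these bounds in (P.2) gives a total of at most $S\sum_{h<H}(H-h)\le\frac12SH^2$. $\square$

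**Proof of Theorem 4.1.** Let $C_k^i$ be the event that $N_{i,k}=0$ or $|\bar V_k^i-V^i|\le H\sqrt{2\log k/N_{i,k}}$. The returns of successive plays of $p_i$ are i.i.d. in $[0,H]$ with mean $V^i$. Hoeffding's inequality and a union bound over the $k-1$ positive values of $N_{i,k}$ give

$$\sum_k\Pr(\neg C_k^i)\le\sum_k2(k-1)k^{-4}<\tfrac14.$$

Under AfOCL, $\sigma_i$ is always feasible in (3), so $\widetilde V_k^i\ge V^i$ by Lemma A.1. On $E_k:=C_k^{i^*}$, both indices of $i^*$ are therefore at least $V^*$. By (4),

$$\min\{\widetilde V_k^{I_k},U_k^{I_k}\}\ge V^*\ \text{ on }E_k,\qquad\text{and}\qquad\sum_k\Pr(\neg E_k)\le\tfrac12.\tag{P.4}$$

The episodes in which $E_k$ fails cost at most $\Delta/2$ in expectation.

*Constant bound.* On $E_k$ we have $\Delta_{I_k}\le\widetilde V_k^{I_k}-V^{I_k}$. Applying Lemma A.2 to each $i\ne i^*$,

$$\mathbb E[\mathrm{Regret}(K)]\le\tfrac12(M-1)SH^2+\tfrac12\Delta\le\tfrac12MSH^2.$$

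*Logarithmic bound.* Let $\Delta_i>0$. If $I_k=i$ and $E_k\cap C_k^i$ holds, then $U_k^i\ge V^*$ forces $N_{i,k}\le8H^2\log K/\Delta_i^2$. This happens in at most $1+8H^2\log K/\Delta_i^2$ episodes. Failures of $C_k^i$ add at most $\frac14$ expected plays of $p_i$. Multiplying by $\Delta_i$, summing over $i$, and adding $\Delta/2$ gives the first term of (5). $\square$

### A.2 Proofs of Section 4.2

**Proof of Theorem 4.2.** Let $G_k$ be the event that every reward interval at episode $k$ contains $r_o(s)$. Hoeffding's inequality and a union bound over $s$ and over $N_k(s)\le H(k-1)$ give

$$\sum_k\Pr(\neg G_k)\le\sum_k2SH(k-1)e^{-2L_k}\le\sum_k\tfrac12(k-1)k^{-4}<\tfrac14.$$

On $G_k$ we have $\underline Q_k^i\le Q^i\le\overline Q_k^i$, so every greedy action passes the test (6). By Lemma A.1 and (1), $\sigma_i$ is greedy at every pair it can reach. It also agrees with all recorded actions. Changing it at pairs it cannot reach therefore makes it feasible in (3) without affecting its return, and so $\widetilde V_k^i\ge V^i$.

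Thus (P.4) holds with $E_k:=C_k^{i^*}\cap G_k$, and (5) follows from it exactly as before.

Now suppose Assumption 1 holds. Put $m=H^2/\Delta_Q^2\ge1$, and let $D_k$ be the event that $N_k(s)>16mL_k$ for all $s$.

*There is no regret on $E_k\cap D_k$.* On this event, each interval contains $r_o(s)$ and has length less than $\Delta_Q/(2H)$. Hence $\underline Q_k^i$ and $\overline Q_k^i$ differ from $Q^i$ by less than $\Delta_Q/2$, and only greedy actions pass (6). The recorded actions are almost surely greedy too, by (1) applied to $\pi_i$. So every policy feasible in (3) is a best response, and the SSE rule gives $\widetilde V_k^i\le V^i$ for all $i$. With (P.4), this yields $V^*\le\widetilde V_k^{I_k}\le V^{I_k}$.

*The event $D_k$ rarely fails for $k\ge K_0$.* Given the past, each episode visits $s$ with probability at least $\epsilon$. Consequently,

$$\mathbb E\big[e^{-N_k(s)}\big]\le\big(1-\epsilon(1-e^{-1})\big)^{k-1}\le e^{-\epsilon(k-1)/2}.$$

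The ratio $(k-1)/L_k$ is increasing, because $L_k>2\log k\ge2(k-1)/k$. So (7) holds for every $k\ge K_0$. For these $k$, Markov's inequality gives

$$\Pr(\neg D_k)\le S\,e^{16mL_k-\epsilon(k-1)/2}\le S\,e^{-L_k}\le\frac1{2k^2}.$$

Since $K_0\ge2$, these probabilities sum to less than $\frac12$.

Regret can only arise before episode $K_0$, or when $E_k$ or $D_k$ fails. Therefore

$$\mathbb E[\mathrm{Regret}(K)]\le\Delta\Big((K_0-1)+\tfrac12+\tfrac12\Big)=K_0\Delta.\qquad\square$$
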